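# Multitask LQG Control: A Short Proof of the Policy Gradient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Toso, Fallah, Stamouli, Pappas, and Anderson on multitask linear quadratic Gaussian (LQG) control. It asserts that the policy gradient iterates stay in a prescribed set of stabilizing controllers, and it bounds each task's asymptotic optimality gap by a bisimulation-based heterogeneity measure. We give a short, self-contained proof in which the asymptotic bound follows from the vanishing of the average gradient. For $N$ tasks, the constant improves from $3$ to $(1-1/N)^2$, and one step-size condition replaces five. The statement needs one correction: the invariance claim is false if the margins defining the set are arbitrary, as we show by example. We prove the theorem under a condition on these margins that is necessary and sufficient for the update segments to stay in the set.

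## I. Introduction

A controller shared by several noisy, partially observed systems is rarely optimal for any one of them. When it is trained on their average cost, one wants to know whether every system remains stable and how much performance each one loses.

Toso et al. [1] address these questions for LQG tasks with controllers that act on an input-output history. The proof of their main result [1, Thm. V.2] has three parts. It bounds gradient mismatch using trajectories of an auxiliary system, Cesàro means, and an optimized Young inequality. It controls each update with the Bauer–Fike and Weyl inequalities. Finally, it unrolls a perturbed contraction for each task.

We observe that the asymptotic bound needs no contraction. The algorithm is exact gradient descent on the average cost, so the average gradient tends to zero. Where that gradient vanishes, each task's gradient equals its deviation from the average, which is what the heterogeneity measure bounds.

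**Contributions.**

- We bound the gradient mismatch by one triangle inequality at a fixed point (Theorem IV.1).
- We derive both optimality bounds of [1], with smaller constants, from one pointwise inequality. Invariance follows from the sign of one derivative (Theorems V.1 and V.2).
- We identify the condition on the margins that invariance requires, and show that it cannot be omitted (Propositions V.1 and V.2).

The theorems are proved in full in the main text, without using any result of [1]. The two propositions are proved in the appendix.

**Related Work.** The closest works are [1] and its predecessor for the linear quadratic regulator (LQR) [2]. Both follow the task-by-task analysis of [3]. Stationarity is already used in [1, Thm. V.1], at the empirical minimizer; we apply that idea along the iterates. For LQR, [4], [5] also work with the average cost. They prove that it is gradient dominated when the system matrices are close, a property we do not need.

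Our tools are standard. Lemma III.1 and its proof are due to Fazel et al. [6], and in lifted form to Fallah et al. [7]. Square roots of quadratic forms serve as bisimulation functions in [8]. Arguments that keep update segments in a sublevel set appear in [9], [2], and the summability of squared gradients is textbook material [10]. Related to our correction, [7] notes that its step sizes for preserving controllability come with no uniform lower bound.

**Notation.** The spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We write $K$ for the lifted controller called $\widetilde K$ in [1], and drop the task index when only one task is involved.

## II. Setup

There are $N\ge2$ tasks. Each has dynamics
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $(A,B)$ controllable and $(A,C)$ observable. The noise covariances are $W\succeq0$ and $V\succ0$, and the output and input weights are $Q\succeq0$ and $R\succ0$. With $\widetilde\Sigma$ the stabilizing solution of the filter Riccati equation, set
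$$\Sigma_\nu:=\widetilde\Sigma C^\top(C\widetilde\Sigma C^\top+V)^{-1}C\widetilde\Sigma .$$

**The lifted controller.** Each task has a matrix $S$ of full row rank that maps the input-output history to the state estimate. A lifted controller $K$ induces the gain $k:=KS^\dagger$ and the closed-loop matrix $A_K:=A-Bk$. When $\rho(A_K)<1$, define
$$P_K=C^\top QC+k^\top Rk+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_\nu+A_K\Sigma_KA_K^\top, \tag{1}$$
$$H_K:=R+B^\top P_KB,\qquad E_K:=2(H_Kk-B^\top P_KA).$$

We work in the lifted model of [1], where the cost $J^{(i)}(K)$ is $\operatorname{tr}(P_K\Sigma_\nu)$ plus a constant. The optimal controller $K_\star^{(i)}$ lifts the stabilizing Riccati gain, so $E_{K_\star}=0$. The optimality gap is
$$\Delta_i(K):=J^{(i)}(K)-J^{(i)}(K^{(i)}_\star)\ge0 .$$
All costs are smooth on the open set $\mathcal K$ of controllers that stabilize every task.

**Multitask policy gradient.** With $\hat J:=\frac1N\sum_iJ^{(i)}$ and $K_0\in\mathcal K$, the iterates are
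$$K_{n+1}=K_n-\alpha g_n,\qquad g_n:=\nabla\hat J(K_n). \tag{2}$$
The *path* joins them by segments: $K(t):=K_n-(t-n)\alpha g_n$ for $t\in[n,n+1]$. It is defined as long as $K_n\in\mathcal K$.

**Definition II.1** (Stabilizing subset [1]). Fix $\beta_i\ge1$, $\omega_i>0$, $M_i<\infty$, and $c_i>0$. The set $\mathcal K_{\rm stab}$ consists of the $K\in\mathcal K$ that satisfy, for all $i$, the cost bound $\Delta_i(K)\le\beta_i\Delta_i(K_0)$ and the *margins*
$$\rho(A^{(i)}_K)\le1-\omega_i,\qquad \|K\|_F\le M_i,\qquad \sigma_{\min}(\mathcal C^{(i)}_K)\ge c_i, \tag{3}$$
where $\mathcal C_K:=[\Sigma_\nu^{1/2}\ \ A_K\Sigma_\nu^{1/2}\ \cdots\ A_K^{n_x-1}\Sigma_\nu^{1/2}]$.

As in [1], we assume $K_0\in\mathcal K_{\rm stab}$. This set is compact by (3). Let $L_i$ be a Lipschitz constant of $\nabla J^{(i)}$ on it, in the Frobenius norm. We use $L_i$ only along segments inside the set, so a Hessian bound serves equally well. Define
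$$\gamma_i(K):=\frac{4\lambda_{\min}(\Sigma^{(i)}_K)^2\,\lambda_{\min}(R^{(i)})}{\|\Sigma^{(i)}_{K^{(i)}_\star}\|\,\|S^{(i)}\|^2},\qquad \underline\gamma_i:=\inf_{K\in\mathcal K_{\rm stab}}\gamma_i(K). \tag{4}$$
We have $\underline\gamma_i>0$, since $\Sigma_K\succeq\mathcal C_K\mathcal C_K^\top\succeq c_i^2I$ on $\mathcal K_{\rm stab}$.

> **Goal.** Theorem V.2 of [1] assumes $\alpha\le1/(4\max_iL_i)$, four further upper bounds on $\alpha$, and $\sup_{\mathcal K_{\rm stab}}b_i\le\underline\gamma_i\Delta_i(K_0)/6$, where $b_i$ is the heterogeneity measure of Section IV. We seek its two conclusions: $K_n\in\mathcal K_{\rm stab}$ for all $n$, and
> $$\limsup_{n\to\infty}\Delta_i(K_n)\le\frac{3}{\underline\gamma_i}\limsup_{n\to\infty}b_i(K_n).$$

The first conclusion is false for arbitrary margins (Proposition V.2). To state the condition it needs, let $\mathcal V$ be the span of all matrices $XS^{(i)}$ with $X\in\mathbb R^{n_u\times n_x}$. By (7) below, the path lies in $K_0+\mathcal V$. The initial sublevel set is
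$$\mathcal L:=\{K\in\mathcal K\cap(K_0+\mathcal V):\ \Delta_i(K)\le\Delta_i(K_0)\text{ for all }i\}.$$

**Definition II.2** (Valid margins). The margins are *valid* if (3) holds at every point that the path reaches without leaving $\mathcal L$.

In particular, the margins are valid whenever $\omega_i,M_i,c_i$ are uniform bounds over $\mathcal L$. If Definition II.1 is read in that way, validity adds no hypothesis to [1].

## III. The Gradient at Steady State

The gradient formula and gradient dominance both follow from one identity.

**Lemma III.1** ([6], [7]). For each task and each $K\in\mathcal K$, we have $\gamma(K)\Delta(K)\le\|\nabla J(K)\|_F^2$.

*Proof.* Let $K,K'$ stabilize the task, and put $D:=k'-k$ and $X:=P_{K'}-P_K$. Subtracting their equations (1) gives
$$X-A_{K'}^\top XA_{K'}=D^\top H_KD+\tfrac12(D^\top E_K+E_K^\top D). \tag{5}$$
Taking the inner product with $\Sigma_{K'}$ yields
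$$J(K')-J(K)=\operatorname{tr}\big(\Sigma_{K'}(D^\top H_KD+D^\top E_K)\big). \tag{6}$$
Since $D=(K'-K)S^\dagger$, the first-order term shows that
$$\nabla J(K)=E_K\Sigma_KS^{\dagger\top},\qquad S^{\dagger\top}=(SS^\top)^{-1}S. \tag{7}$$
Now take $K'=K_\star$ in (6) and complete the square in $D$:
$$\Delta(K)\le\tfrac14\operatorname{tr}(\Sigma_{K_\star}E_K^\top H_K^{-1}E_K)\le\frac{\|\Sigma_{K_\star}\|\,\|E_K\|_F^2}{4\lambda_{\min}(R)}.$$
Finally, $E_K\Sigma_K=\nabla J(K)S^\top$ gives $\lambda_{\min}(\Sigma_K)\|E_K\|_F\le\|S\|\,\|\nabla J(K)\|_F$. ∎

To compare tasks $i\ne j$ at $K\in\mathcal K$, set
$$F:=\operatorname{diag}\big(A_K^{(i)}\otimes A_K^{(i)},\,A_K^{(j)}\otimes A_K^{(j)}\big),\qquad \Gamma:=\big[\,S^{(i)\dagger}\otimes E_K^{(i)}\quad -S^{(j)\dagger}\otimes E_K^{(j)}\,\big].$$
Let $s$ stack the vectorizations of $\Sigma_K^{(i)},\Sigma_K^{(j)}$, and let $\nu$ stack those of $\Sigma_\nu^{(i)},\Sigma_\nu^{(j)}$. Then (1) and (7) give
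$$s=Fs+\nu,\qquad \Gamma s=\operatorname{vec}\big(\nabla J^{(i)}(K)-\nabla J^{(j)}(K)\big). \tag{8}$$

## IV. Bisimulation-Based Heterogeneity

Call $(M,\lambda)$ a *certificate* if $\lambda\in(0,1)$ and, with $r:=\sqrt{1-\lambda}$,
$$M\succeq\Gamma^\top\Gamma,\qquad F^\top MF\preceq r^2M. \tag{9}$$
Certificates exist: for $\rho(F)<r<1$, take
$$M=\sum_{t\ge0}r^{-2t}(\Gamma F^t)^\top(\Gamma F^t). \tag{10}$$

**Definition IV.1** (Task heterogeneity [1]). With $\eta:=1/r-1$, let $b_{ij}(K)$ be the infimum over certificates of
$$\frac{(1+\eta^{-1})\,\nu^\top M\nu}{\lambda-\eta(1-\lambda)}=\frac{\nu^\top M\nu}{(1-r)^2}.$$
The equality holds because $1+\eta^{-1}=1/(1-r)$ and $\lambda-\eta(1-\lambda)=1-r$. Set $b_i:=\frac1{N-1}\sum_{j\ne i}b_{ij}$.

From now on, let $\theta:=1-1/N$.

**Theorem IV.1.** For every $K\in\mathcal K$, we have $\|\nabla J^{(i)}(K)-\nabla J^{(j)}(K)\|_F^2\le b_{ij}(K)$, and
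$$\|\nabla J^{(i)}(K)-\nabla\hat J(K)\|_F\le\theta\sqrt{b_i(K)}. \tag{11}$$

*Proof.* Fix a certificate and use the seminorm $|x|_M:=\|M^{1/2}x\|$. By (8) and (9),
$$|s|_M\le r|s|_M+|\nu|_M,\qquad\text{so}\qquad \|\Gamma s\|\le|s|_M\le\frac{|\nu|_M}{1-r}.$$
Squaring and taking the infimum proves the first claim. The left side of (11) is then at most $\frac1N\sum_{j\ne i}\sqrt{b_{ij}(K)}$, and Cauchy–Schwarz finishes the proof. ∎

## V. Policy Gradient Bounds

We first bound the gap at an arbitrary controller, and then apply that bound along the iterates.

**Theorem V.1** (Algorithm-independent bound). For every $K\in\mathcal K_{\rm stab}$ and every task,
$$\sqrt{\gamma_i(K)\Delta_i(K)}\le\|\nabla\hat J(K)\|_F+\theta\sqrt{b_i(K)}. \tag{12}$$
Hence $\Delta_i(K)\le\theta^2b_i(K)/\gamma_i(K)$ if $K$ is a stationary point of $\hat J$, and in particular if it minimizes $\hat J$ over $\mathcal K$.

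*Proof.* By Lemma III.1, the left side is at most $\|\nabla J^{(i)}(K)\|_F$. Apply (11). ∎

**Theorem V.2** (Algorithm-dependent bound). Let $0<\alpha\le1/(2\max_iL_i)$.

(a) Suppose that, for all $i$,
$$\sup_{K\in\mathcal K_{\rm stab}}b_i(K)\le\tfrac12\,\underline\gamma_i\,\Delta_i(K_0). \tag{13}$$
Then the whole path lies in $\mathcal K_{\rm stab}$ if and only if the margins are valid.

(b) If the path lies in $\mathcal K_{\rm stab}$, then $g_n\to0$ and, for all $i$,
$$\limsup_{n\to\infty}\Delta_i(K_n)\le\frac{\theta^2}{\underline\gamma_i}\limsup_{n\to\infty}b_i(K_n). \tag{14}$$
If also $K_n\to K_\infty$, then $\Delta_i(K_\infty)\le\theta^2b_i(K_\infty)/\underline\gamma_i$.

*Proof.* Let $t\in[n,n+1]$, and suppose the path lies in $\mathcal K_{\rm stab}$ up to time $t$. The step-size condition gives
$$\|\nabla J^{(i)}(K(t))-\nabla J^{(i)}(K_n)\|_F\le\tfrac12\|g_n\|_F\quad\text{for all }i. \tag{15}$$

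**(a) Invariance.** Necessity is immediate, so assume the margins are valid. Let $T$ be the supremum of the times up to which the path is defined and stays in $\mathcal L$. By validity and $\beta_i\ge1$, the path lies in $\mathcal L\cap\mathcal K_{\rm stab}$ before time $T$. It suffices to show that $T=\infty$.

Suppose $T<\infty$. The set $\mathcal L\cap\mathcal K_{\rm stab}$ is closed and contains $K_0$, so it contains $K(T)$. Let $n:=\lfloor T\rfloor$. Then $g_n\ne0$, since otherwise the path would be constant from time $n$ on.

Fix $i$ and put $a:=\nabla J^{(i)}(K(T))$. By (15) and (11),
$$\|a-g_n\|_F^2\le\Big(\tfrac12\|g_n\|_F+\sqrt{b_i(K_n)}\Big)^2\le\tfrac12\|g_n\|_F^2+2b_i(K_n).$$
Lemma III.1 and (13) now give
$$2\langle a,g_n\rangle=\|a\|_F^2+\|g_n\|_F^2-\|a-g_n\|_F^2>\underline\gamma_i\big(\Delta_i(K(T))-\Delta_i(K_0)\big).$$
If $\Delta_i(K(T))=\Delta_i(K_0)$, the right derivative of $\Delta_i(K(t))$ at $T$ is therefore $-\alpha\langle a,g_n\rangle<0$. If $\Delta_i(K(T))<\Delta_i(K_0)$, this inequality persists near $T$ by continuity. In both cases, $\Delta_i(K(t))\le\Delta_i(K_0)$ just after $T$. Since $\mathcal K$ is open and there are finitely many tasks, the path stays in $\mathcal L$ beyond $T$, a contradiction.

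**(b) Asymptotic gap.** Averaging (15) over the tasks gives $\langle\nabla\hat J(K(t)),g_n\rangle\ge\frac12\|g_n\|_F^2$ on $[n,n+1]$. Integrating,
$$\hat J(K_{n+1})\le\hat J(K_n)-\tfrac\alpha2\|g_n\|_F^2 .$$
As $\hat J$ is bounded below, $g_n\to0$. Taking the limit superior in (12) at $K=K_n$ proves (14). A limit $K_\infty$ is a stationary point in $\mathcal K_{\rm stab}$, so Theorem V.1 gives the last claim. ∎

The hypotheses of [1] imply both (13) and our step-size condition. For valid margins, Theorem V.2 thus gives both conclusions of [1, Thm. V.2], with $\theta^2<1$ in place of $3$. The proof in [1] relies on the whole path lying in $\mathcal K_{\rm stab}$ [1, Lemma XV.2], and we cover every instance in which that is true. We make no claim about a path that leaves the set, where $L_i$ and $\underline\gamma_i$ no longer apply.

**The margins.** The one-step estimates in [1] halve the stability and controllability margins and enlarge the norm bound, so they cannot be iterated with fixed constants. The next two results show that the first two margins can be secured by choosing the constants, whereas the third has to be assumed. Neither result is used above.

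**Proposition V.1** (Choosing the margins). Given $c_1,\dots,c_N>0$, there are $\omega_i>0$ and $M_i<\infty$, independent of $\alpha$, such that (3) holds on
$$\mathcal L_c:=\{K\in\mathcal L:\ \sigma_{\min}(\mathcal C_K^{(i)})\ge c_i\text{ for all }i\}.$$
With these constants, validity is a condition on controllability alone. It is automatic if $\Sigma_\nu^{(i)}\succeq c_i^2I$ for all $i$.

**Proposition V.2** (Validity cannot be omitted). There are two identical tasks and an initial controller $K_0$ with the following properties.

1. Some choices of $\beta_i,\omega_i,M_i,c_i$ put both $K_0$ and the common optimal controller in $\mathcal K_{\rm stab}$.
2. For every such choice and all sufficiently small $\alpha>0$, the hypotheses of [1, Thm. V.2] hold, but some iterate lies outside $\mathcal K_{\rm stab}$.

## VI. Conclusions and Future Work

Both optimality bounds of [1] follow from the pointwise inequality (12), and invariance follows from the sign of a derivative at the first exit time. The argument weakens the step-size and heterogeneity conditions and improves the constant. It also isolates the role of closed-loop controllability. A natural next question is what can be guaranteed when the path crosses controllers at which controllability fails.

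## Appendix: Analysis of the Margins

Section A adapts the compactness of LQR sublevel sets [11] to singular noise covariances. Section B gives the counterexample.

### A. Proof of Proposition V.1

It suffices to show that $\mathcal L_c\subset\mathcal K$ is compact, because the spectral radii and the norm then attain their maxima on it.

**Boundedness.** Fix a task and $K\in\mathcal L_c$. Since $A_K^\top P_KA_K\preceq P_K$,
$$c^2\operatorname{tr}P_K\le\operatorname{tr}(P_K\mathcal C_K\mathcal C_K^\top)\le n_x\operatorname{tr}(P_K\Sigma_\nu)\le n_x\operatorname{tr}(P_{K_0}\Sigma_\nu).$$
Thus $P_K$ is bounded, and so is $k$, because $k^\top Rk\preceq P_K$. The linear map $K\mapsto(KS^{(i)\dagger})_{i}$ has kernel $\mathcal V^\perp$, so it is injective on $\mathcal V$. Hence $\mathcal L_c$ is bounded.

**Closedness.** Let a sequence in $\mathcal L_c$ converge to $\bar K$, and fix a task. Then $\rho(A_{\bar K})\le1$. Along a subsequence, the bounded matrices $P_K-P_{K_\star}$ converge to some $X$. Identity (5), based at $K_\star$, gives in the limit
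$$X-A_{\bar K}^\top XA_{\bar K}=D^\top H_{K_\star}D,\qquad D:=\bar k-k_\star .$$
Suppose $A_{\bar K}v=\mu v$ with $v\ne0$ and $|\mu|=1$. Multiplying by $v^*$ and $v$ gives $Dv=0$. Then $A_{K_\star}v=\mu v$, which contradicts the stability of $A_{K_\star}$. Therefore $\bar K\in\mathcal K$, and $\bar K\in\mathcal L_c$ by continuity. ∎

### B. Proof of Proposition V.2

**The tasks.** Take two copies of
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad W=\begin{bmatrix}5&4\\4&4\end{bmatrix},\quad V=8,\quad Q=R=1.$$
This system is controllable and observable. Direct substitution gives the filter Riccati solution, the Kalman gain $G$, and the stable filter matrix:
$$\widetilde\Sigma=\begin{bmatrix}8&4\\4&4\end{bmatrix},\qquad G=\begin{bmatrix}1/2\\1/4\end{bmatrix},\qquad \widetilde A:=(I-GC)A=\begin{bmatrix}0&1/2\\0&-1/4\end{bmatrix}.$$
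Hence $\Sigma_\nu=\ell\ell^\top$ with $\ell=(2,1)^\top$. For every history length $p\ge2$, the matrix $S$ of [7] contains the independent columns $G$ and $\widetilde AG$, so it has full row rank.

At $K=0$ we have $P_K=I$, $H_K=2$, and $E_K=0$. So $K_\star=0$ minimizes both costs and their average, and (6) gives
$$\Delta(K)=2k\Sigma_Kk^\top. \tag{16}$$

**The hypotheses hold.** For $k=[k_1\ \ k_2]$, consider the affine function
$$d(K):=\det[\ell\ \ A_K\ell]=-1-4k_1-2k_2 .$$
It satisfies $\det(\mathcal C_K\mathcal C_K^\top)=d(K)^2$. Let $K_0:=[-\tfrac12\ \ 0]\,S$. Then $\rho(A_{K_0})=1/\sqrt2$ and $d(K_0)=1$, while $d(K_\star)=-1$. Both controllers are stabilizing and have $\sigma_{\min}(\mathcal C_K)>0$, so suitable constants put both in $\mathcal K_{\rm stab}$. Fix any such constants.

Because the tasks are identical, $\Gamma F^t\nu=0$ for all $t$. The certificate (10) then has $\nu^\top M\nu=0$, so $b_i\equiv0$ and the heterogeneity condition holds. The step-size conditions of [1] are positive upper bounds, so they hold for small $\alpha$.

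**The iterates leave.** On $\mathcal K_{\rm stab}$, the gradients are bounded and $|d|\ge c_1^2$. The Hessians are bounded on a compact neighborhood of $\mathcal K_{\rm stab}$ inside $\mathcal K$. Hence, for all small $\alpha$, any update segment starting in $\mathcal K_{\rm stab}$ stays in that neighborhood, satisfies (15), and changes $d$ by less than $2c_1^2$.

Suppose all iterates lie in $\mathcal K_{\rm stab}$. Then $d(K_n)$ never changes sign, so $d(K_n)\ge c_1^2$ for all $n$. As in the proof of Theorem V.2(b), inequality (15) gives $g_n\to0$. An accumulation point $\bar K\in\mathcal K_{\rm stab}$ is therefore stationary, and $d(\bar K)>0$.

Theorem V.1 gives $\Delta(\bar K)=0$. Since $\Sigma_{\bar K}\succ0$, equation (16) forces $\bar k=0$. Then $d(\bar K)=-1$, a contradiction. ∎
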